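\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,esint}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\aaa}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\om}{\omega}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wa}{\widehat{\alpha}}

\begin{document}

\title{Sharp mesh-independent error estimates for finite element operator networks for parametric second-order elliptic PDEs}
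\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite element operator network (FEONet) learns the finite element coefficients of a parametric PDE by minimizing the Galerkin residual at random parameters. For self-adjoint problems, Hong, Ko and Lee bounded its error by $h^{\ell+1}+\kappa^{1+d}n^{-1/2}+\kappa^{1+3d/2}M^{-1/2}$, where $\kappa\simeq h^{-2}$ is the condition number of the finite element matrix, $n$ is the width and $M$ is the number of samples. We remove the condition number and improve both rates, without preconditioning the loss. The equation need not be self-adjoint, its coefficients may depend on the $m$ parameters, and the distribution of the parameters is arbitrary. For a forcing term of class $C^\beta$ with values in $L^2$, $\beta>(m+3)/2$, training over a convex class of two-layer ReLU networks gives the error
$h^{\ell+1}+n^{-\min\{\beta/m,2\}}+M^{-\min\{\beta/m,1\}}$,
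with logarithmic factors only when $\beta\in\{m,2m\}$. If all weights are trained under a path norm constraint, the same bound holds, up to logarithms, with the exponent $\min\{\frac12+\frac{3}{2m},1\}$ in $M$. Finally, we prove that all these exponents are sharp.
\end{abstract}

\section{Introduction}

Operator learning replaces the repeated solution of a parametric partial differential equation (PDE) by the evaluation of a trained neural network. Supervised methods such as DeepONet \cite{Lu} need many precomputed solutions. Methods that minimize a residual avoid this cost, but they have difficulty with boundary conditions and complicated domains when the network also represents the dependence on the spatial variable.

The finite element operator network (FEONet) of Lee, Ko and Hong \cite{LKH} leaves the spatial variable to the finite element method. A network maps the parameter $\om\in\Omega\subset\R^m$ to coefficients $\wa_k(\om)$, and the prediction is $\sum_k\wa_k(\om)\phi_k(x)$, where the $\phi_k$ are nodal basis functions. The loss is the Euclidean norm of the residual of the Galerkin system. No solution data are needed, and the boundary condition holds exactly.

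The error analysis of the method is due to Hong, Ko and Lee \cite{HKL}. Consider a self-adjoint equation on $D\subset\R^d$, elements of degree $\ell$, a two-layer ReLU network of width $n$ with bounded path norm, and $M$ random samples. Their main result \cite[Theorem 4.10]{HKL} states that if $f\in L^1(D;C^\beta)$ with $\beta>m/2+2$, then
\begin{equation}\label{old}
\EE\|u-u_{h,n,M}\|_{L^1(\Omega;L^2(D))}\lesssim h^{\ell+1}+\frac{\kappa(A)^{1+d}}{\sqrt n}+\frac{\kappa(A)^{1+3d/2}}{\sqrt M},
\end{equation}
where $\kappa(A)\simeq h^{-2}$ is the condition number of the finite element matrix. For fixed $n$ and $M$, this bound diverges as the mesh is refined.

To our knowledge, \eqref{old} is still the best estimate for the FEONet. The later paper \cite{KKS} proves universality and stability of a sparse architecture. Another line of work obtains robustness in $h$ by designing losses that are equivalent to the error \cite{BDO,QDC}; the analysis in \cite{QDC} covers a first-order least-squares loss with a reduced basis, and preconditioning is studied in \cite{BDDO}. For shallow networks with values in a Hilbert or Banach space, bounds of Monte Carlo type that do not depend on the output dimension are given in \cite{Kor,BFM}. These results do not treat the Euclidean Galerkin residual.

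In this paper we determine the rates of the FEONet, with its original loss, for the equation
\begin{equation}\label{pde}
-\operatorname{div}(\aaa\nabla u)+\bb\cdot\nabla u+cu=f\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,
\end{equation}
in which both $f$ and the coefficients may depend on $\om$. Let $f$ be of class $C^\beta$ in $\om$ with values in $L^2(D)$, where $\beta>(m+3)/2$. Our main result, Theorem \ref{main}, gives
\begin{equation}\label{new}
\EE\|u-u_{h,n,M}\|_{L^1(\Omega;L^2(D))}\lesssim h^{\ell+1}+n^{-\min\{\beta/m,\,2\}}+M^{-\min\{\beta/m,\,1\}}
\end{equation}
for every distribution of $\om$, with logarithmic factors only if $\beta\in\{m,2m\}$. Here the hidden layer is drawn in advance and training is a convex problem. If all weights are trained in a path norm ball, the last exponent becomes $\min\{\frac12+\frac3{2m},1\}$, up to logarithms. All these exponents exceed $1/2$, and we prove that they are sharp. Under the hypothesis $f\in L^1(D;C^\beta)$ of \cite{HKL}, the rates are the same and both powers of $\kappa(A)$ in \eqref{old} drop to $\kappa(A)^{d/4}$.

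Three observations remove the mesh dependence. First, the rescaled loss is the error in a discrete graph norm, and in that norm the finite element solution is smooth in $\om$ uniformly in $h$. Second, we use the stability of the PDE at the sample points, before passing from the empirical measure to the true one, so the matrix never enters the statistical argument. Third, that argument needs only a one-sided inequality, which is faster than a uniform law of large numbers and extends from scalar to vector-valued functions with no loss in the dimension.

Section \ref{sec:frame} describes the method and proves the finite element estimates. Section \ref{sec:conv} treats the approximation and generalization errors, and Section \ref{sec:err} combines them into the main theorem. The lower bounds are in Section \ref{sec:sharp}, which is followed by concluding remarks.

\section{Framework for the finite element operator network}\label{sec:frame}

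Let $D\subset\R^d$ be a bounded Lipschitz polytope, let $\Omega\subset\R^m$ be compact, and let $\mu$ be any Borel probability measure on $\Omega$. The space $L^1(\Omega)$ is always taken with respect to $\mu$. The data are defined for $\om$ in an open set $O\supset\Omega$, and after rescaling $O\subset\{|\om|<1/2\}$. We write $C^\beta(O;Y)$ for the $Y$-valued functions with bounded continuous derivatives up to order $\beta$. The bilinear form of \eqref{pde} is
\[
B_\om[v,z]=\int_D\big(\aaa\nabla v\cdot\nabla z+(\bb\cdot\nabla v)z+cvz\big)\dd x .
\]
We assume that the coefficients are bounded and that $B_\om[v,v]\ge c_0\|v\|_{H^1}^2$ on $H^1_0(D)$, uniformly in $\om\in O$. Uniform ellipticity and $c-\frac12\operatorname{div}\bb\ge0$ suffice for this. We also assume that $f(\cdot,\om)\in L^2(D)$ for $\om\in\Omega$.

\begin{assumption}\label{ass}
The number $\beta$ is an integer with $\beta>(m+3)/2$, and $f\in C^\beta(O;L^2(D))$ or $f\in L^1(D;C^\beta(O))$. Moreover, one of the following holds.
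\begin{itemize}
\item[(A)] The coefficients do not depend on $\om$.
\item[(B)] The entries of $\aaa$ belong to $C^\beta(O;W^{1,\infty}(D))$, and those of $\bb$ and $c$ to $C^\beta(O;L^\infty(D))$. For $g\in L^2(D)$, the solution $w\in H^1_0(D)$ of $B_\om[w,\cdot]=(g,\cdot)$ satisfies $\|w\|_{H^2}\le C\|g\|_{L^2}$, uniformly in $\om\in O$.
\end{itemize}
\end{assumption}

The $H^2$ estimate in (B) holds, for example, on convex domains. The constants in $\lesssim$ and $\simeq$ may depend on $D,\Omega,O,m,\beta,\ell$, on the above bounds for the operator and on the regularity of the meshes. They never depend on $h,n,M,f,\mu$ or on the radius $R$ introduced below.

\subsection{The method}

Let $\V_h\subset H^1_0(D)$ be the Lagrange space of degree $\ell$ on a shape-regular simplicial mesh. As in \cite[Section 2.2]{HKL}, all elements have diameter comparable to $h\le1$. Let $\phi_1,\dots,\phi_{N_h}$ be the nodal basis, and put $v_\alpha=\sum_k\alpha_k\phi_k$ for $\alpha\in\R^{N_h}$. With
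\[
A_{ik}(\om)=B_\om[\phi_k,\phi_i],\qquad F_i(\om)=\int_Df(x,\om)\phi_i(x)\dd x,\qquad\alpha^*=A^{-1}F,
\]
the Galerkin solution is $u_h=v_{\alpha^*}$. Draw $\om_1,\dots,\om_M$ independently from $\mu$, and let $\mu_M$ be their empirical measure. The FEONet minimizes
\begin{equation}\label{loss}
\LL^M(\alpha)=\frac1M\sum_{i=1}^M|A(\om_i)\alpha(\om_i)-F(\om_i)|
\end{equation}
over a class of networks $\alpha:\Omega\to\R^{N_h}$, where $|\cdot|$ is the Euclidean norm. Up to a constant factor, this is the loss of \cite{HKL}.

\subsection{Mesh-independent estimates for the finite element matrices}

Let $Y_h$ be $\R^{N_h}$ with the norm $\|\alpha\|_{Y_h}=h^{d/2}|\alpha|$. Scaling to the reference element gives $\|\alpha\|_{Y_h}\simeq\|v_\alpha\|_{L^2}$. By duality, every linear functional $\lambda$ on $\V_h$ satisfies
\begin{equation}\label{dual}
h^{-d/2}\big|(\lambda(\phi_i))_{i}\big|\simeq\sup_{0\ne z\in\V_h}\frac{\lambda(z)}{\|z\|_{L^2}}.
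\end{equation}
The forcing term enters our estimates through the quantity $\Lambda_h=h^{-d/2}\|F\|_{C^\beta(O;\R^{N_h})}$. From \eqref{dual} and from $\sum_i|\phi_i|\lesssim1$, respectively,
\begin{equation}\label{Lam}
\Lambda_h\lesssim\|f\|_{C^\beta(O;L^2(D))},\qquad\Lambda_h\lesssim h^{-d/2}\|f\|_{L^1(D;C^\beta(O))}.
\end{equation}
In case (B), the next result rests on an equivalence of discrete elliptic operators of the kind studied in \cite{MP}.

\begin{proposition}\label{fe}
Under Assumption \ref{ass}, there is a Hilbert norm $\|\cdot\|_{X_h}$ on $\R^{N_h}$, independent of $\om$, such that for all $\alpha\in\R^{N_h}$ and $\om\in O$,
\begin{equation}\label{equiv}
\|\alpha\|_{Y_h}\lesssim\|v_\alpha\|_{H^1}\lesssim h^{-d/2}|A(\om)\alpha|\simeq\|\alpha\|_{X_h}.
\end{equation}
Moreover, $\|\alpha^*\|_{C^\beta(O;X_h)}\lesssim\Lambda_h$.
\end{proposition}

\begin{proof}
The two inequalities in \eqref{equiv} follow from $\|\alpha\|_{Y_h}\simeq\|v_\alpha\|_{L^2}$ and
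\[
c_0\|v_\alpha\|_{H^1}^2\le\alpha\cdot A\alpha\lesssim\|v_\alpha\|_{L^2}\,h^{-d/2}|A\alpha|.
\]
In case (A), take $\|\alpha\|_{X_h}=h^{-d/2}|A\alpha|$. The last assertion then follows from $A\partial^\nu\alpha^*=\partial^\nu F$.

In case (B), define
\[
\|\alpha\|_{X_h}^2=\min_{w\in H^2\cap H^1_0}\big(\|w\|_{H^2}^2+h^{-2}\|v_\alpha-w\|_{H^1}^2\big).
\]
This is the norm of a sum of two Hilbert spaces, so it is a Hilbert norm. For $|\nu|\le\beta$, let $B^\nu_\om$ be the form whose coefficients are the derivatives $\partial_\om^\nu$ of those of $B_\om$. Its matrix is $\partial^\nu A$. Let $z\in\V_h$. Integration by parts in $B^\nu_\om[w,z]$ and the inverse inequality in $B^\nu_\om[v_\alpha-w,z]$ give
\[
|B^\nu_\om[v_\alpha,z]|\lesssim\big(\|w\|_{H^2}+h^{-1}\|v_\alpha-w\|_{H^1}\big)\|z\|_{L^2}.
\]
Hence, by \eqref{dual},
\begin{equation}\label{dA}
h^{-d/2}|\partial^\nu A(\om)\alpha|\lesssim\|\alpha\|_{X_h},\qquad|\nu|\le\beta .
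\end{equation}
Conversely, let $g\in\V_h$ represent $B_\om[v_\alpha,\cdot]$ on $\V_h$ in the $L^2$ inner product, so that $\|g\|_{L^2}\simeq h^{-d/2}|A\alpha|$. Let $w$ solve $B_\om[w,\cdot]=(g,\cdot)$ on $H^1_0(D)$. Then $v_\alpha$ is the Galerkin approximation of $w$, and so $h^{-1}\|w-v_\alpha\|_{H^1}\lesssim\|w\|_{H^2}\lesssim\|g\|_{L^2}$. This proves \eqref{equiv}. Finally,
\[
A\,\partial^\nu\alpha^*=\partial^\nu F-\sum_{0\ne\nu'\le\nu}\binom{\nu}{\nu'}\partial^{\nu'}\!A\;\partial^{\nu-\nu'}\alpha^*,
\]
and induction on $|\nu|$, using \eqref{equiv} and \eqref{dA}, gives $\|\partial^\nu\alpha^*\|_{X_h}\lesssim\Lambda_h$.
\end{proof}

\subsection{Two-layer neural networks}

Let $\sigma(t)=\max\{t,0\}$. A network of width $n$ with values in a normed space $Y$, and its path norm, are
\[
\alpha(\om)=\sum_{j=1}^na_j\,\sigma(w_j\cdot\om+b_j),\qquad\sum_{j=1}^n\|a_j\|_Y\big(|w_j|+|b_j|\big),
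\]
where $a_j\in Y$, $w_j\in\R^m$ and $b_j\in\R$. This is the usual extension of the path norm to several outputs; see \cite{SPLN}. Let $\NN_n(R)$ be the set of $Y_h$-valued networks of width $n$ with path norm at most $R$. This constraint involves only Euclidean norms of the weights, and no finite element matrix. A second, convex class $\CC_n(R)\subset\NN_n(CR)$ is defined in \eqref{Cn}. Both classes are compact in the uniform norm.

\subsection{Analytic setting}

Let $\wa$ be a measurably chosen minimizer of \eqref{loss} over one of the two classes, and put $u_{h,n,M}=v_{\wa}$. As in \cite{HKL}, minimization is exact; see Remark \ref{rem:var} for the inexact case. For the finite element error we assume the standard bound
\begin{equation}\label{fem}
\|u-u_h\|_{L^1(\Omega;L^2(D))}\le C_{\rm FE}\,h^{\ell+1},
\end{equation}
which is also the source of the first term of \eqref{old}. It holds when $u\in L^1(\Omega;H^{\ell+1}(D))$ and the adjoint problem is uniformly $H^2$-regular. Our bounds for $u_h-u_{h,n,M}$ do not use it.

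Put $s=\beta/m$ and $r=\frac12+\frac3{2m}$, so that $s>r$. For $n,M\ge2$, define
\[
\varepsilon_n=\begin{cases}n^{-s},&s<2,\\ n^{-2}(\log n)^{5/2},&s=2,\\ n^{-2},&s>2,\end{cases}\quad
\delta_M=\begin{cases}M^{-s},&s<1,\\ M^{-1}\log M,&s=1,\\ M^{-1},&s>1,\end{cases}\quad
\rho_M=\begin{cases}(M^{-1}\log M)^{r},&m\ge4,\\ M^{-1}(\log M)^2,&m=3,\\ M^{-1},&m\le2.\end{cases}
\]
We first bound $\wa-\alpha^*$ in $L^1(\mu_M;Y_h)$ by an approximation argument, and then pass from $\mu_M$ to $\mu$.

\section{Convergence analysis for the approximate coefficients}\label{sec:conv}

In this section $Y$ is $\R^N$ with any Hilbert norm, and no constant depends on $Y$ or $N$. Let $\BB$ be the unit ball of $\R^m$, and let $\Pi_K$ be the polynomials of total degree at most $K$. Linear maps on scalar functions act on $Y$-valued functions componentwise.

\subsection{Approximation error}

For scalar functions of smoothness up to $(m+3)/2$, approximation rates for two-layer networks are given in \cite{Pet,YZ,MSX}. We need higher smoothness, vector values and an arbitrary measure, so we give the construction in full. It combines Petrushev's ridge decomposition \cite{Pet} with stratified sampling of neurons, an idea from \cite{Mak,KB}. The first step is a standard dyadic decomposition.

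\begin{lemma}\label{LP}
For $U\in C^\beta(O;\R^N)$ there are polynomials $p_j\in(\Pi_{2^j})^N$, $j\ge0$, such that for every $Y$ and every $J\ge0$,
\[
\sum_{j\ge0}4^{j\beta}\|p_j\|^2_{L^2(\BB;Y)}\lesssim\|U\|^2_{C^\beta(O;Y)},\qquad
\sup_\Omega\Big\|U-\sum_{j\le J}p_j\Big\|_Y\lesssim2^{-J\beta}\|U\|_{C^\beta(O;Y)},
\]
and $\|p_j\|_{L^2(\BB;Y)}\lesssim\sup_O\|U\|_Y$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(O)$ with $\chi=1$ on $\Omega$, and put $G(y)=(\chi U)(\cos y_1,\dots,\cos y_m)$. Let $\psi$ be smooth and radial, equal to $1$ near $0$ and supported in $\{\sum_i|\xi_i|\le1\}$. Let $V_j$ multiply the $k$-th Fourier coefficient by $\psi(2^{-j}k)$, and set $V_{-1}=0$. The function $(V_j-V_{j-1})G$ is even in each variable, so it equals $p_j(\cos y_1,\dots,\cos y_m)$ with $p_j\in(\Pi_{2^j})^N$. The Jacobian of this substitution is at most $1$. Parseval's identity therefore gives the first and third estimates. The operator $V_J$ is convolution, at scale $2^{-J}$, with a Schwartz function of integral one whose higher moments vanish. Taylor's formula then gives the second estimate.
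\end{proof}

\begin{lemma}\label{net}
For integers $L\ge K\ge1$ there is a random linear map $T:\Pi_K\to C(\Omega)$ whose range lies in the span of at most $C_0K^{m-1}L$ neurons, where $C_0=C_0(m)\ge1$, with the following properties for $p\in(\Pi_K)^N$.
\begin{itemize}
\item[(i)] $\EE\,Tp=p$ on $\Omega$, and $\EE\|Tp-p\|^2_{L^2(\mu;Y)}\lesssim(K/L)^4\|p\|^2_{L^2(\BB;Y)}$.
\item[(ii)] For every realization, $Tp$ has path norm $\lesssim K^{(m+3)/2}\|p\|_{L^2(\BB;Y)}$.
\item[(iii)] For every realization, the uniform norms and Lipschitz constants of $Tp$ and $p$ on $\Omega$ are $\lesssim K^{(m+2)/2}\|p\|_{L^2(\BB;Y)}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: ridge decomposition.} Let $\|\cdot\|_*$ be the $L^2$ norm on $[-1,1]$ with weight $(1-t^2)^{(m-1)/2}$, and let $\mathcal U_k$ be the corresponding orthonormal Gegenbauer polynomials. For $m\ge2$, Petrushev's formula \cite{Pet} reads
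\[
p(\om)=\sum_{k=0}^K\nu_k\fint_{S^{m-1}}c_k(\theta)\,\mathcal U_k(\theta\cdot\om)\dd\theta,\qquad c_k(\theta)=\int_\BB p(y)\,\mathcal U_k(\theta\cdot y)\dd y,
\]
with constants $0<\nu_k\lesssim(k+1)^{m-1}$. Taking the inner product with $p$ gives $\|p\|^2_{L^2(\BB;Y)}=\sum_k\nu_k\fint\|c_k\|_Y^2$. By \cite{BRV}, there is a set $\Theta\subset S^{m-1}$ with $\#\Theta\simeq K^{m-1}$ on which the average of every polynomial of degree at most $2K$ equals its average over the sphere. Put $g_\theta=(\#\Theta)^{-1}\sum_k\nu_kc_k(\theta)\mathcal U_k$. Since $c_k$ has degree at most $K$ and $\nu_k\lesssim\#\Theta$,
\begin{equation}\label{ridge}
p(\om)=\sum_{\theta\in\Theta}g_\theta(\theta\cdot\om),\qquad\sum_{\theta}\|g_\theta\|_*^2\lesssim\|p\|^2_{L^2(\BB;Y)},\qquad\sum_\theta\|g_\theta\|_*\lesssim K^{\frac{m-1}2}\|p\|_{L^2(\BB;Y)}.
\end{equation}
For $m=1$, \eqref{ridge} holds with $\Theta=\{1\}$ and $g_1=p$.

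On $I_0=[-\frac12,\frac12]$, a univariate polynomial $g$ of degree at most $K$ satisfies the interior Bernstein inequalities
\begin{equation}\label{bern}
\|g^{(k)}\|_{L^2(I_0)}\lesssim K^k\|g\|_*,\qquad\|g^{(k)}\|_{L^\infty(I_0)}\lesssim K^{k+1/2}\|g\|_*
\end{equation}
for each fixed $k$. The first extends to $Y$-valued $g$ by summing over an orthonormal basis. The second follows from the first, because $\|v\|_{L^\infty}^2\le\|v\|_{L^2}^2+2\|v\|_{L^2}\|v'\|_{L^2}$ on $I_0$.

\emph{Step 2: an unbiased piecewise linear approximation.} Let $\mu_\theta$ be the law of $\theta\cdot\om$. Cut $I_0$ at the uniform grid of step $1/L$ and at the $i/L$-quantiles of $\mu_\theta$, $0<i<L$. This leaves fewer than $2L$ open intervals $I$, each with $|I|\le1/L$ and $\mu_\theta(I)\le1/L$.

Let $\mathcal Ig$ be the piecewise linear interpolant of $g$. Let $G_I(t,y)$ be the Dirichlet Green function of $-\mathrm d^2/\mathrm dt^2$ on $I$, extended by zero in $t$. Then $g-\mathcal Ig=-\int_IG_I(\cdot,y)g''(y)\dd y$ on $I$. The function $G_I(\cdot,y)$ is a hat of height at most $|I|$. Its slopes are at most $1$ in modulus, and the moduli of its jumps in slope add up to $2$. Draw $y_I$ uniformly in $I$, independently for all $I$ and $\theta$, and define
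\[
S_\theta g=\mathcal Ig-\sum_I|I|\,g''(y_I)\,G_I(\cdot,y_I),\qquad Tp(\om)=\sum_{\theta\in\Theta}(S_\theta g_\theta)(\theta\cdot\om).
\]
On $I_0$, the function $S_\theta g$ is a combination of the constant $\sigma(1)$ and of the functions $\sigma(t-\tau)$, where $\tau$ is $-\frac12$, a cut point or some $y_I$. These are at most $4L$ neurons, and they do not depend on $g$.

\emph{Step 3: the estimates.} We have $\EE S_\theta g=g$. The error vanishes at the endpoints of the intervals, and for $t\in I$,
\[
\EE\|S_\theta g(t)-g(t)\|_Y^2\le|I|\int_IG_I(t,y)^2\|g''(y)\|_Y^2\dd y\le L^{-3}\int_I\|g''\|_Y^2 .
\]
Since $\mu_\theta(I)\le1/L$, it follows that $\EE\|S_\theta g-g\|^2_{L^2(\mu_\theta;Y)}\le L^{-4}\|g''\|^2_{L^2(I_0)}\lesssim(K/L)^4\|g\|_*^2$. The errors for different $\theta$ are independent and centred. Their second moments therefore add, and \eqref{ridge} gives (i).

The coefficients of the neurons in $S_\theta g$ are $g(-\frac12)$, the initial slope and the jumps in slope. We have $|I|\,\|g''(y_I)\|_Y\le\int_I\|g''\|_Y+|I|\int_I\|g'''\|_Y$. So the norms of the coefficients add up to at most a constant times
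\[
\|g\|_{W^{1,\infty}(I_0)}+\|g''\|_{L^1(I_0)}+L^{-1}\|g'''\|_{L^1(I_0)}\lesssim K^2\|g\|_* .
\]
Similarly, $\|S_\theta g\|_{W^{1,\infty}(I_0)}\lesssim\|g\|_{W^{1,\infty}(I_0)}+L^{-1}\|g''\|_{L^\infty(I_0)}\lesssim K^{3/2}\|g\|_*$. Summing over $\theta$ with \eqref{ridge} gives (ii) and (iii).
\end{proof}

We now distribute $n\ge n_0:=3C_0$ neurons over the dyadic levels. Let $J$ be the largest integer with $3C_02^{Jm}\le n$, so that $2^{Jm}\simeq n$. For $0\le j\le J$, put
\[
z_j=2^{j(4m-2\beta)/5},\qquad\Sigma=\sum_{j=0}^Jz_j,\qquad\lambda_j=\big\lceil2^{(J-j)m}z_j/\Sigma\big\rceil .
\]
Let $T_j$ be the map of Lemma \ref{net} with $K=2^j$ and $L=2^j\lambda_j$. We draw these maps independently of each other and of the samples. Together they use at most $C_0\sum_j2^{jm}\lambda_j\le3C_02^{Jm}\le n$ neurons. Our second class is
\begin{equation}\label{Cn}
\CC_n(R)=\Big\{\sum_{j=0}^JT_jp_j:\ p_j\in(\Pi_{2^j})^{N_h},\ \ \sum_{j=0}^J4^{j\beta}\|p_j\|^2_{L^2(\BB;Y_h)}\le R^2\Big\}.
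\end{equation}
Its hidden layer depends on $\mu$, but not on the PDE or the mesh. Its output weights range over an ellipsoid, so minimizing \eqref{loss} over $\CC_n(R)$ is a second-order cone program. Since $\beta>(m+3)/2$, Lemma \ref{net}(ii) gives $\CC_n(R)\subset\NN_n(CR)$ for every realization.

\begin{theorem}[Approximation error]\label{approx}
Let Assumption \ref{ass} hold. There is a constant $C_*$ such that, if $n\ge n_0$, $R\ge C_*\Lambda_h$ and $\wa$ minimizes $\LL^M$ over $\NN_n(R)$ or over $\CC_n(R)$, then
\[
\EE\|\wa-\alpha^*\|_{L^1(\mu_M;Y_h)}\lesssim\Lambda_h\,\varepsilon_n .
\]
\end{theorem}

\begin{proof}
Let $p_j^*$ be the polynomials of Lemma \ref{LP} for $U=\alpha^*$. By Proposition \ref{fe},
\begin{equation}\label{pstar}
\sum_{j\ge0}4^{j\beta}\|p^*_j\|^2_{L^2(\BB;Y_h)}\lesssim\sum_{j\ge0}4^{j\beta}\|p^*_j\|^2_{L^2(\BB;X_h)}\lesssim\Lambda_h^2 .
\end{equation}
If $C_*$ is large enough, then $\bar\alpha=\sum_{j\le J}T_jp_j^*$ belongs to both classes for every realization. By independence and Lemma \ref{net}(i) with $Y=X_h$,
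\[
\EE\Big\|\bar\alpha-\sum_{j\le J}p_j^*\Big\|^2_{L^2(\mu;X_h)}\lesssim\Lambda_h^2\sum_{j\le J}4^{-j\beta}\lambda_j^{-4}\le\Lambda_h^2\,2^{-4Jm}\Sigma^5\lesssim\Lambda_h^2\varepsilon_n^2 .
\]
In the last step we used that $\Sigma$ is comparable to $z_J$, $J+1$ or $1$ according as $s<2$, $s=2$ or $s>2$. The truncation error in Lemma \ref{LP} is $\lesssim\Lambda_hn^{-s}$. Hence $\EE\|\bar\alpha-\alpha^*\|_{L^1(\mu;X_h)}\lesssim\Lambda_h\varepsilon_n$. By \eqref{equiv}, the identity $F=A\alpha^*$ and minimality,
\begin{equation}\label{cea}
\|\wa-\alpha^*\|_{L^1(\mu_M;Y_h)}\lesssim h^{-d/2}\LL^M(\wa)\le h^{-d/2}\LL^M(\bar\alpha)\lesssim\|\bar\alpha-\alpha^*\|_{L^1(\mu_M;X_h)} .
\end{equation}
Since $\bar\alpha$ is independent of the samples, the right-hand side has expectation $\EE\|\bar\alpha-\alpha^*\|_{L^1(\mu;X_h)}$.
\end{proof}

\subsection{Generalization error}

For $\G\subset C(\Omega)$, let $\HH(\G,\eta)$ be the logarithm of the least number of closed balls of radius $\eta$ in the uniform norm that cover $\G$. The proof below applies the covering argument for margin bounds (see \cite{AB}) at every threshold and integrates the result. It then uses the classical Gaussian averaging argument of Marcinkiewicz and Zygmund. For other relations between entropy and sampling, see \cite[Section 5.2]{KU}.

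\begin{theorem}[Generalization error]\label{gen}
Let $\G\subset C(\Omega)$ be totally bounded, with $\|g\|_\infty\le b$ for all $g\in\G$. There is a random variable $Z\ge0$, determined by $\G$, $\mu$ and the samples, with
\begin{equation}\label{EZ}
\EE Z\le6\int_0^b\min\Big\{1,\frac{1+\HH(\G,\eta)}M\Big\}\dd\eta,
\end{equation}
such that the following holds for every realization of the samples and every $N$. Let $e:\Omega\to\R^N$, and suppose that $\gamma\cdot e\in t(\gamma)\G$ for all $\gamma\in\R^N$, where $t\ge0$ is measurable. Then
\begin{equation}\label{lift}
\|e\|_{L^1(\mu;\R^N)}\le6\|e\|_{L^1(\mu_M;\R^N)}+\sqrt{\pi/2}\;Z\;\EE_\gamma t(\gamma),
\end{equation}
where $\EE_\gamma$ is the mean over a standard Gaussian vector $\gamma\in\R^N$.
\end{theorem}

\begin{proof}
Put $Z=\sup_{g\in\G}(\|g\|_{L^1(\mu)}-6\|g\|_{L^1(\mu_M)})_+$. To estimate $Z$, we may replace $\G$ by a countable dense subset. For $\eta>0$, let
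\[
W_\eta=\sup_{g\in\G}\big(\mu\{|g|>3\eta\}-2\mu_M\{|g|>\eta\}\big)_+\le1 .
\]
Let $g_1,\dots,g_\nu$ be the centres of a minimal $\eta$-cover, and put $S_i=\{|g_i|>2\eta\}$. If $\|g-g_i\|_\infty\le\eta$, then $\{|g|>3\eta\}\subset S_i\subset\{|g|>\eta\}$. Thus $W_\eta\le\max_i(\mu(S_i)-2\mu_M(S_i))_+$. For a fixed Borel set $S$,
\[
\EE\exp\Big(\tfrac M2\big(\mu(S)-2\mu_M(S)\big)\Big)=\mathrm e^{M\mu(S)/2}\big(1-(1-\mathrm e^{-1})\mu(S)\big)^M\le1 .
\]
Hence $\EE\exp(MW_\eta/2)\le1+\nu$, and Jensen's inequality gives $\EE W_\eta\le2(1+\HH(\G,\eta))/M$. Integrating the definition of $W_\eta$ over $0<\eta<b$ shows that
\[
\tfrac13\|g\|_{L^1(\mu)}\le2\|g\|_{L^1(\mu_M)}+\int_0^bW_\eta\dd\eta\qquad\text{for all }g\in\G .
\]
This proves \eqref{EZ}. By homogeneity, $\|\gamma\cdot e\|_{L^1(\mu)}\le6\|\gamma\cdot e\|_{L^1(\mu_M)}+t(\gamma)Z$ for every $\gamma$. Averaging over $\gamma$ and using $\EE_\gamma|\gamma\cdot y|=\sqrt{2/\pi}\,|y|$ gives \eqref{lift}.
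\end{proof}

\section{Error estimates for the predicted solutions}\label{sec:err}

To apply Theorem \ref{gen}, we need the entropy of scalar classes that contain the projections of $\wa-\alpha^*$. These classes do not involve the mesh.

\subsection{Entropy of the ansatz classes}

Let $\G_1$ be the set of scalar networks of any width with path norm at most $1$. Fix a realization of $T_0,\dots,T_J$, put $T_j=0$ for $j>J$, and define
\[
\mathcal E_j=\big\{T_jp+q:\ p,q\in\Pi_{2^j},\ \|p\|_{L^2(\BB)}^2+\|q\|_{L^2(\BB)}^2\le1\big\},\qquad\G_2=\sum_{j\ge0}2^{-j\beta}\mathcal E_j .
\]
By Lemma \ref{net}(iii), the series converge uniformly and $\G_2$ is bounded by a constant.

The next lemma is a known type of estimate for Lipschitz kernels. We include a proof, which follows Talagrand's small ball estimate \cite{Tal} and the argument of Kuelbs and Li \cite{KL}.

\begin{lemma}\label{lip}
Let $\Psi:\Omega\to\R^N$ be $1$-Lipschitz with $|\Psi|\le1$, and let $\mathcal E=\{a\cdot\Psi:|a|\le1\}$. Then $\HH(\mathcal E,\eta)\lesssim\eta^{-2m/(m+2)}$ for all $\eta>0$, uniformly in $N$.
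\end{lemma}

\begin{proof}
For $i\ge0$, let $\Omega_i\subset\Omega$ be a $2^{-i}$-net with $\#\Omega_i\lesssim2^{im}$. Put $\Delta_0=\Psi(\Omega_0)$. For $i\ge1$, let $\Delta_i$ consist of the vectors $\Psi(\om)-\Psi(\om')$, where $\om\in\Omega_i$ and $\om'$ is a chosen nearest point of $\Omega_{i-1}$. The vectors in $\Delta_i$ have length at most $2^{1-i}$. Fix $k\ge0$ and let
\[
S=\big\{a\in\R^N:\ |a\cdot y|\le2^{-k-|i-k|/2}\text{ for all }i\ge0\text{ and }y\in\Delta_i\big\}.
\]
Summing along chains gives $\|a\cdot\Psi\|_\infty\le6\cdot2^{-k}$ for $a\in S$. Let $\Gamma$ be the standard Gaussian measure. By \v Sid\'ak's inequality \cite{Sid}, the measure of an intersection of symmetric slabs is at least the product of their measures. Therefore
\[
-\log\Gamma(S)\lesssim\sum_{i\le k}2^{im}(1+k-i)+\sum_{i>k}2^{im}\exp(-2^{i-k}/8)\lesssim2^{km}.
\]
Put $\lambda=2^{km/2}$. Suppose that $|a_1|,\dots,|a_\nu|\le1$ and that the functions $a_i\cdot\Psi$ are more than $12\cdot2^{-k}/\lambda$ apart. Then the sets $\lambda a_i+S$ are disjoint. Since $S$ is symmetric, each has measure at least $\exp(-\lambda^2/2)\Gamma(S)$. Hence $\log\nu\lesssim2^{km}$, which gives $\HH(\mathcal E,12\cdot2^{-k(m+2)/2})\lesssim2^{km}$. As $\HH(\mathcal E,\eta)=0$ for $\eta\ge1$, the claim follows.
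\end{proof}

\begin{proposition}\label{entropy}
For all $\eta>0$, uniformly in $n$ and in the realization of the maps $T_j$,
\[
\HH(\G_1,\eta)\lesssim\eta^{-1/r}\log(2+1/\eta),\qquad\HH(\G_2,\eta)\lesssim\eta^{-1/s}.
\]
\end{proposition}

\begin{proof}
Let $\mathbb D=\{\sigma(\theta\cdot\om+b):|\theta|=1,\ |b|\le1\}$. On $\Omega$, the class $\G_1$ lies in the absolutely convex hull of $\mathbb D$. Indeed, consider a neuron with $w=|w|\theta$. If $|b|\le|w|$, it is $|w|$ times an element of $\mathbb D$. If $b<-|w|$, it vanishes. If $b>|w|$, it equals $\frac{b+|w|}2\sigma(\theta\cdot\om+1)+\frac{b-|w|}2\sigma(-\theta\cdot\om+1)$.

By Siegel's theorem \cite[Theorem 3]{Sie}, each element of this hull is within $Ck^{-r}$, uniformly on $\BB$, of an absolutely convex combination of $k$ elements of $\mathbb D$. For $\eta<1$, take $k\simeq\eta^{-1/r}$ and round the $k(m+2)$ parameters to a grid of step $c\eta/k$. This gives the first estimate.

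For the second, identify the pairs $(p,q)$ with a Euclidean space. Lemma \ref{net}(iii) and Lemma \ref{lip} give
\[
\HH(\mathcal E_j,t)\lesssim2^{jm}t^{-2m/(m+2)}\qquad(t>0),
\]
and $\HH(\mathcal E_j,t)=0$ for $t\ge C2^{j(m+2)/2}$. The span of $\mathcal E_j$ has dimension $\lesssim2^{jm}$. Refining a cover of radius $1$ by the volume argument, we also get
\[
\HH(\mathcal E_j,t)\lesssim2^{jm}\log(3/t)\qquad(0<t\le1).
\]
Given $i\ge0$, cover $\mathcal E_j$ with radius $t_j=2^{(j-i)\beta-|j-i|/2}$. For large $j$, the single centre $0$ suffices. Since $\sum_j2^{-j\beta}t_j\le6\cdot2^{-i\beta}$,
\[
\HH(\G_2,6\cdot2^{-i\beta})\lesssim\sum_{j\le i}2^{jm}(1+i-j)+\sum_{j>i}2^{jm}\,2^{-(j-i)m\frac{2\beta-1}{m+2}}\lesssim2^{im},
\]
because $2\beta-1>m+2$. As $\G_2$ is bounded, this proves the second estimate.
\end{proof}

\subsection{The mesh-independent error estimate}

We can now prove the main result. The expectation is over the samples and, for $\CC_n(R)$, over the hidden layer.

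\begin{theorem}\label{main}
Let Assumption \ref{ass} and \eqref{fem} hold, and let $\mu$ be any probability measure on $\Omega$. Let $n\ge n_0$, $M\ge2$ and $R\ge C_*\Lambda_h$.
\begin{itemize}
\item[(a)] If $\wa$ minimizes $\LL^M$ over $\NN_n(R)$, then
\[
\EE\|u-u_{h,n,M}\|_{L^1(\Omega;L^2(D))}\lesssim C_{\rm FE}h^{\ell+1}+\Lambda_h\varepsilon_n+R\rho_M .
\]
\item[(b)] If $\wa$ minimizes $\LL^M$ over $\CC_n(R)$, then
\[
\EE\|u-u_{h,n,M}\|_{L^1(\Omega;L^2(D))}\lesssim C_{\rm FE}h^{\ell+1}+\Lambda_h\varepsilon_n+R\delta_M .
\]
\end{itemize}
If $f\in C^\beta(O;L^2(D))$, one may take $R=C\|f\|_{C^\beta(O;L^2(D))}$, and the last two terms are then bounded independently of $h$. If $f\in L^1(D;C^\beta(O))$, one may take $R=Ch^{-d/2}\|f\|_{L^1(D;C^\beta(O))}$.
\end{theorem}

\begin{proof}
Put $e=h^{d/2}(\wa-\alpha^*)$, so that $|e(\om)|\simeq\|u_{h,n,M}(\om)-u_h(\om)\|_{L^2}$. Recall that $\alpha^*=\sum_{j\ge0}p_j^*$ uniformly on $\Omega$.

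We begin with (b). Condition on the maps $T_j$, which are independent of the samples. Write $\wa=\sum_{j\le J}T_jp_j$ as in \eqref{Cn}, and put $p_j=0$ for $j>J$. By linearity, $\gamma\cdot e\in t(\gamma)\G_2$ with
\[
t(\gamma)^2=h^d\sum_{j\ge0}4^{j\beta}\big(\|\gamma\cdot p_j\|^2_{L^2(\BB)}+\|\gamma\cdot p_j^*\|^2_{L^2(\BB)}\big).
\]
By \eqref{Cn} and \eqref{pstar},
\[
\EE_\gamma t(\gamma)^2=\sum_{j\ge0}4^{j\beta}\big(\|p_j\|^2_{L^2(\BB;Y_h)}+\|p_j^*\|^2_{L^2(\BB;Y_h)}\big)\lesssim R^2 .
\]
Theorem \ref{gen} with $\G=\G_2$ now gives, for every realization of the samples,
\begin{equation}\label{path}
\|\wa-\alpha^*\|_{L^1(\mu;Y_h)}\le6\|\wa-\alpha^*\|_{L^1(\mu_M;Y_h)}+CRZ .
\end{equation}
By \eqref{EZ} and Proposition \ref{entropy},
\[
\EE Z\lesssim M^{-s}+\frac1M\int_{M^{-s}}^C\eta^{-1/s}\dd\eta\lesssim\delta_M,
\]
uniformly in the maps $T_j$. Taking expectations in \eqref{path} and using Theorem \ref{approx} and \eqref{fem} proves (b).

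For (a), write $\wa=\sum_ja_j\sigma(w_j\cdot\om+b_j)$ with path norm at most $R$, and define $\G_2$ with any fixed realization of the $T_j$. Both $\G_1$ and $\G_2$ are convex and contain $0$. Hence $\gamma\cdot e\in t(\gamma)(\G_1+\G_2)$ with
\[
t(\gamma)=h^{d/2}\sum_{j=1}^n|\gamma\cdot a_j|\big(|w_j|+|b_j|\big)+\Big(h^d\sum_{j\ge0}4^{j\beta}\|\gamma\cdot p_j^*\|^2_{L^2(\BB)}\Big)^{1/2},
\]
and again $\EE_\gamma t(\gamma)\lesssim R$. So \eqref{path} holds with the variable $Z$ of the class $\G_1+\G_2$. Since $s>r$, this class has entropy $\lesssim\eta^{-1/r}\log(2+1/\eta)$. With $\eta_0=(M^{-1}\log M)^r$,
\[
\EE Z\lesssim\eta_0+\frac1M\int_{\eta_0}^C\eta^{-1/r}\log(2+1/\eta)\dd\eta\lesssim\rho_M .
\]
Theorem \ref{approx} and \eqref{fem} now give (a). The two choices of $R$ are admissible by \eqref{Lam}.
\end{proof}

\begin{remark}
Take $d=2$ and $\ell=1$. To guarantee accuracy $\epsilon\simeq h^2$, estimate \eqref{old} needs $n\simeq\epsilon^{-8}$ and $M\simeq\epsilon^{-10}$. For $f\in C^\beta(O;L^2(D))$, both parts of Theorem \ref{main} need only $n,M=o(\epsilon^{-2})$, whatever $d$ and $\ell$ are. The trigonometric forcing terms of \cite[Section 5]{HKL} satisfy this hypothesis for every $\beta$. For them, part (b) needs $n\simeq\epsilon^{-1/2}$ and $M\simeq\epsilon^{-1}$.
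\end{remark}

\begin{remark}
In \cite{HKL}, the path norm of each output component is bounded separately, say by $R'$. That class is contained in $\NN_n(Ch^{-d/2}R')$. By Lemmas \ref{LP} and \ref{net}(ii), applied to each component, it contains $\bar\alpha$ once $R'\ge C\max_k\|\alpha_k^*\|_{C^\beta(O)}$. This radius may exceed the one chosen in \cite{HKL}. The proof of (a) then gives the bound $C_{\rm FE}h^{\ell+1}+\Lambda_h\varepsilon_n+h^{-d/2}R'\rho_M$. Thus the improved rates persist, but our proof of mesh independence in the last term uses the joint constraint on the outputs.
\end{remark}

\begin{remark}\label{rem:var}
If $\LL^M(\wa)$ exceeds the minimum by at most $h^{d/2}\tau$, then \eqref{cea} shows that the estimates hold with an additional term $C\tau$. Also, by \eqref{equiv}, the norm of $Y_h$ may be replaced by $\|v_\alpha\|_{H^1}$ in the definition of the two classes. The same proof, written in an orthonormal basis for this norm, then bounds $u_h-u_{h,n,M}$ in $L^1(\Omega;H^1(D))$ with the same rates.
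\end{remark}

\section{Sharpness of the error estimates}\label{sec:sharp}

In this section $D$ is convex and the operator is $-\Delta$. Let $Q\subset O$ be a closed cube, $\om_0\in O\setminus Q$ and $\Omega=Q\cup\{\om_0\}$. The measure $\mu$ gives mass $q\in[0,\frac1{2M}]$ to $\om_0$ and is otherwise uniform on $Q$. When $Q$ is divided into $N=k^m$ equal cubes, $\varphi_1,\dots,\varphi_N$ denote rescaled copies of a fixed nonzero smooth bump $0\le\varphi\le1$, one supported inside each cube. Any sum $\sum_i\xi_i\varphi_i$ with $|\xi_i|\le1$ has $C^\beta$ norm $\lesssim k^\beta=N^s$.

\subsection{A lower bound for all training methods}

Fix $z\in C_c^\infty(D)$ that equals $x_1^{\ell+1}$ on some ball. Consider the data $f=-g(\om)\Delta z(x)$ with $\|g\|_{C^\beta(\R^m)}\le1$, for which $u=gz$. They satisfy the hypotheses of Theorem \ref{main} with $C_{\rm FE}$ and $\Lambda_h$ bounded uniformly. The arguments below are standard in approximation theory; the use of the VC-dimension follows \cite{MR}.

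\begin{theorem}\label{lower}
Let $n,M\ge2$ and let $h$ be sufficiently small. Consider any rule, possibly randomized and depending on $\mu$ and $z$, that maps $(\om_i,f(\cdot,\om_i))_{i\le M}$ to a network $\wa$ of width $n$ with unrestricted weights. Then
\[
\sup_g\EE\|u-v_{\wa}\|_{L^1(\Omega;L^2(D))}\gtrsim h^{\ell+1}+(n\log n)^{-s}+n^{-2}+M^{-s}+q .
\]
\end{theorem}

\begin{proof}
It suffices to obtain each term separately. For the first, take $g=1$. There are $\gtrsim h^{-d}$ elements on which $z=x_1^{\ell+1}$. By scaling, the squared $L^2$ distance from $z$ to the polynomials of degree $\ell$ is $\gtrsim h^{2\ell+2+d}$ on the inscribed ball of each of them. Hence $\operatorname{dist}_{L^2}(z,\V_h)\gtrsim h^{\ell+1}$.

For the other terms, put $\widehat g=(v_{\wa},z)/\|z\|_{L^2}^2$. This is a scalar network of width $n$, and $\|u-v_{\wa}\|_{L^2}\ge\|z\|_{L^2}|g-\widehat g|$.

\emph{The term $n^{-2}$.} Take $g$ equal on $Q$ to a small multiple of the square of the first coordinate. On each segment in that direction, $\widehat g$ has at most $n+1$ affine pieces. A piece of length $l$ contributes $\gtrsim l^3$ to the $L^1$ error. Convexity and Fubini's theorem give the bound.

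\emph{The term $M^{-s}$.} Take $2M\le N\lesssim M$ and $g=cN^{-s}\sum_i\xi_i\varphi_i$ with independent uniform signs $\xi_i$. At least half of the open cubes contain no sample. Given the samples, the signs of these cubes are independent of $\widehat g$. So the mean error is $\gtrsim N^{-s}$.

\emph{The term $(n\log n)^{-s}$.} The signs of networks of width $n$ form a class of VC-dimension at most $V=Cn\log n$ \cite{BHLM}. Use the same random $g$, now with $N\simeq V$ and $N/V$ so large that Sauer's bound $(\mathrm eN/V)^V$ is at most $\frac12\mathrm e^{N/8}$. Fix $N$ points with the same relative position $y$ in the $N$ cubes. By Hoeffding's inequality, a given sign pattern differs from $(\xi_i)$ in fewer than $N/4$ places with probability at most $\mathrm e^{-N/8}$. Thus, with probability at least $1/2$, every network has the wrong sign at $N/4$ or more of these points. At each of them the error is at least $cN^{-s}\varphi(y)$. Taking the expectation and integrating over $y$ gives a mean error $\gtrsim N^{-s}$.

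\emph{The term $q$.} Take $g=\pm g_0$ with a random sign, where $g_0$ is fixed, vanishes on $Q$ and is nonzero at $\om_0$. With probability at least $1-Mq\ge1/2$, no sample equals $\om_0$. On this event $\widehat g$ is independent of the sign.
\end{proof}

With $q=1/(2M)$, Theorem \ref{lower} shows that none of the three exponents in \eqref{new} can be improved. For $\beta<m$, this is already so for the uniform distribution.

\subsection{A lower bound for the path norm ball}

The smaller exponent of $M$ in Theorem \ref{main}(a) is a property of the class $\NN_n(R)$.

\begin{proposition}\label{lower2}
Let $f=0$, $q=0$ and $n\ge M+2$. For every realization of the samples, some minimizer $\wa$ of $\LL^M$ over $\NN_n(R)$ satisfies $\|u-v_{\wa}\|_{L^1(\Omega;L^2(D))}\gtrsim RM^{-r}$.
\end{proposition}

\begin{proof}
Take $2M\le N=k^m\lesssim M$, and let $g$ be the sum of the $\varphi_i$ over the open cubes that contain no sample. Then $g(\om_i)=0$ for $1\le i\le M$, and $\int g\dd\mu\gtrsim1$. The polynomials of Lemma \ref{LP} for $g$ satisfy $\|p_j\|_{L^2(\BB)}\lesssim\min\{1,(k2^{-j})^\beta\}$, so
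\[
\sum_j2^{j(m+3)/2}\|p_j\|_{L^2(\BB)}\lesssim k^{(m+3)/2}\lesssim M^r .
\]
By Lemma \ref{net}(i) and (ii), $g$ lies in the uniform closure of $CM^r\G_1$.

Consider the map $v\mapsto(v(\om_1),\dots,v(\om_M),\int v\dd\mu)\in\R^{M+1}$. The image of the functions $\pm\sigma(w\cdot\om+b)$ with $|w|+|b|=1$ is compact, and its convex hull contains the image of $g/(CM^r)$. By Carath\'eodory's theorem, some $\tilde g\in\G_1$ of width $M+2$ has the same image as $g/(CM^r)$. Take $\wa=a\tilde g$ with $\|a\|_{Y_h}=R$. This network lies in $\NN_n(R)$, has zero loss, and has error $\gtrsim R\int\tilde g\dd\mu\gtrsim RM^{-r}$.
\end{proof}

Together with the term $q$ in Theorem \ref{lower}, this shows that $\min\{r,1\}$ is the best exponent of $M$ that holds for all minimizers and all widths in Theorem \ref{main}(a).

\section{Conclusion}

We have shown that the approximation and generalization errors of the FEONet, trained with its unpreconditioned loss, are bounded independently of the mesh when the forcing term is smooth in the parameter with values in $L^2(D)$. The result covers non-self-adjoint operators, parametric coefficients and arbitrary parameter distributions. The exponents in $h$, $n$ and $M$ are sharp, although logarithmic gaps remain between some of the upper and lower bounds.

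Several questions are left open. We have not tracked the dependence of the constants on $m$. We have not decided whether the factor $h^{-d/2}$ is needed when only $f\in L^1(D;C^\beta(O))$ is assumed, or whether the rate $M^{-1}$ improves for $\beta>m$ and regular distributions. Finally, our estimates concern minimizers of the loss and not the algorithms that compute them. They are therefore compatible with the loss of accuracy on fine meshes, and the benefit of preconditioning, observed in \cite{HKL}. They suggest looking for the cause of these effects in the optimization error.

\end{document}
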